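# DECIPHERING THRESHOLD FUNCTIONS OF $k$-VALUED LOGIC ON AN ENLARGED BOARD

Claude

*Autonomous unpublished manuscript*

A threshold function on $\{0,\dots,k-1\}^n$ is to be deciphered, and its defining inequality may also be tested at the integer points of a border of width $m$. We prove nearly matching bounds on the number of questions for all $n$, $k$ and $m$. Polynomially many questions in $n$ and $\log k$ suffice for $m=\mu(n)k$ if and only if $\mu(n)=\Omega(\sqrt{n/\log n})$. For fixed $n$, any border proportional to $k$ brings the worst case down to the optimal $(1+o(1))n^2\log_2k$. With no border, the same expression is the optimal average. These bounds count questions only. Deciphering in polynomial time with a border of width $n^{O(1)}k$ is possible if and only if a shortest lattice vector can be approximated within a polynomial factor in polynomial time.

## Introduction

Zolotykh and Shevchenko [1] introduce their subject with a game. One player draws a secret line across a $k\times k$ board of integer points. The other names points, is told on which side each lies, and has to work out how the line divides the board. The line does not stop at the edge, so the second player could also be allowed to name points a little outside the board. We study how much this helps, in every dimension.

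Let $n\ge2$, $k\ge2$ and $m\ge0$ be integers, and put
$$B=B(n,k)=\{0,\dots,k-1\}^n,\qquad B_m=\{-m,\dots,k-1+m\}^n .$$
A real affine function $g(x)=\sum a_ix_i-a_0$ defines the *threshold function* on $B$ that equals 1 exactly where $g>0$. These functions form the set $F(n,k)$. The *$M$-oracle with border $m$* tells, for a given $x\in B_m$, whether $g(x)>0$. To *decipher* is to find an affine function that defines the same threshold function on $B$.

Let $\tau(n,k,m)$ be the least worst-case number of questions of a deciphering algorithm. The case $m=0$ is the classical problem of learning a halfspace with membership queries. All algorithms are deterministic, and an algorithm is *polynomial* if its running time is polynomial in $n$ and $\log k$. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants.

For $m=0$, Shevchenko [2] showed that there is no polynomial algorithm. For fixed $n$, the algorithm of [1] asks $O(\log^nk)$ questions, and $\Omega(\log^{n-2}k)$ are necessary [3]. Chirkov and Zolotykh [4] proved that the teaching dimension of $F(n,k)$ is $\Theta(\log^{n-2}k)$. With the general bound of [5], this gives $O(\log^{n-1}k/\log\log k)$ questions for $n\ge3$. Yet a threshold function carries only $O(n^2\log k)$ bits.

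Stronger oracles are known to remove the difficulty. Polynomially many questions suffice if arbitrary rational or real points may be tested; see Zolotykh's extended oracle [6] and the work on point location [7]. The result closest to ours is due to Kane, Lovett and Moran [8]. It implies that doubling the board is enough when the board is centred at the origin and $a_0=0$. We shall see that no constant factor is enough for a general $a_0$.

Put
$$\Lambda=\ln\Bigl(1+\frac{k^2}{(m+1)^2}\Bigr).$$
Our main result, Theorem 1, states that for every $0<\delta\le1$
$$\max\bigl\{\log|F(n,k)|,\ (1+c\Lambda)^{n-3}\bigr\}\ \le\ \tau(n,k,m)\ \le\ (1+\delta)\,n^2\log k+\delta^{-2}n^C(1+C\Lambda)^{n+1}. \tag{1}$$
The cost thus splits into an information term and a boundary term. The boundary term depends only on $n$ and the relative width of the border. It accounts both for the exponential growth in $n$ and for the high powers of $\log k$.

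For $m=0$ and fixed $n$, (1) does not improve the known worst-case exponent. It does give the asymptotics of the average complexity of the classical problem (Theorem 2). Theorems 1 and 2 make no claim about running time. Theorem 3 shows that the border needed by a polynomial algorithm is governed by the approximability of the shortest vector problem.

The algorithm behind (1) has an expensive step and a cheap step. The expensive step follows the idea of [1]: a hypothesis produced by the ellipsoid method [9] is tested at the vertices of lattice polytopes. In place of integer hulls we use larger polytopes with far fewer vertices (Lemmas 2 and 3). The cheap step is binary search along a short lattice vector (Lemma 4). The number of rounds in which the cheap step is unavailable is bounded in terms of $n$, $\Lambda$ and $\delta$ alone (Lemma 5).

## 1. Preliminary Results

We begin with two counting estimates. The first is standard; see [9].

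**Lemma 1.** *We have $\log|F(n,k)|\ge\binom n2\log k$. For fixed $n$, $|F(n,k)|=\Omega(k^{n^2}/\log^nk)$.*

PROOF. Represent a function in $F(n-1,k)$ by some $g$ with distinct values on $B(n-1,k)$. As $a_n$ varies, $g+a_nx_n$ produces $k^{n-1}+1$ patterns on the layer $x_n=1$. The first bound follows by induction.

By Katznelson's theorem [10], there are $O(k^{n^2-n}\log k)$ singular integer $n\times n$ matrices with entries in $[-k,k]$. Hence $O(k^{n^2}\log k)$ ordered $(n+1)$-tuples of points of $B$ are affinely dependent. For large $k$, at least half of the $k^{n^2}$ ordered $n$-tuples therefore span a hyperplane containing $O(\log k)$ points of $B$. So $B$ spans $\Omega(k^{n^2}/\log^nk)$ hyperplanes.

In the space of affine functions, consider the arrangement of the hyperplanes $\{g:g(x)=0\}$, $x\in B$. Its regions correspond to threshold functions, and its one-dimensional flats to the hyperplanes spanned by $B$. By Zaslavsky's formula [11], an arrangement has at least as many regions as flats. ∎

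The next lemma is a lattice version of the approximation of a convex body by a polytope with few vertices; see [12] for general bodies and [13] for the cube. The use of $\varepsilon$-nets for this purpose follows Naszódi [14]. Comparing a distribution with its translate modulo a lattice is an idea of Goldreich and Goldwasser [15]. The squared cosine below is the classical density of least Fisher information on an interval.

**Lemma 2.** *Let $L$ be a discrete subgroup of $\mathbb R^p$ and let $\lambda\ge7$. There is a set $Y\subseteq L\cap[-\lambda,\lambda]^p$ of at most $Cp^2e^{80p/\lambda^2}$ points whose convex hull contains $L\cap[-1,1]^p$.*

PROOF. Let $\kappa(t)=\sqrt{2/\lambda}\,\cos(\pi t/\lambda)$ for $|t|\le\lambda/2$, and $\kappa(t)=0$ otherwise. Then $\int\kappa^2=1$ and $\int(\kappa')^2=\pi^2/\lambda^2$. For $|s|\le2$,
$$\int\kappa(t)\kappa(t+s)\,dt=1-\frac12\int\bigl(\kappa(t+s)-\kappa(t)\bigr)^2dt\ \ge\ 1-\frac{2\pi^2}{\lambda^2}\ \ge\ e^{-40/\lambda^2}.$$

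Draw $\xi\in\mathbb R^p$ with density $\rho(\xi)=\prod\kappa(\xi_i)^2$. On the coset $\Gamma=\xi+L$, let $P_\Gamma$ be the finitely supported probability distribution proportional to $\rho$, and draw $\xi'$ from it. Given $\Gamma$, the points $\xi$ and $\xi'$ are independent with law $P_\Gamma$. Their difference $y=\xi-\xi'$ lies in $L\cap[-\lambda,\lambda]^p$.

Fix $x\in L\cap[-1,1]^p$ and put $A_\Gamma=\sum_{\zeta\in\Gamma}\sqrt{P_\Gamma(\zeta)P_\Gamma(\zeta+2x)}$. Integration over the cosets gives
$$\mathbf E A_\Gamma=\int\sqrt{\rho(\zeta)\rho(\zeta+2x)}\,d\zeta\ \ge\ e^{-40p/\lambda^2}.$$

Let $\ell$ be a linear function and $M$ a median of $\ell$ under $P_\Gamma$. Every $\zeta$ satisfies $\ell(\zeta)\le M-\ell(x)$ or $\ell(\zeta+2x)\ge M+\ell(x)$. By the Cauchy–Schwarz inequality,
$$A_\Gamma\le\sqrt{P_\Gamma\{\ell\le M-\ell(x)\}}+\sqrt{P_\Gamma\{\ell\ge M+\ell(x)\}} .$$
One of these two probabilities is at least $A_\Gamma^2/4$. Since $M$ is a median, the conditional probability that $\ell(y)\ge\ell(x)$ is at least $A_\Gamma^2/8$. By Jensen's inequality, every closed halfspace containing $x$ therefore contains $y$ with probability at least $\varepsilon=e^{-80p/\lambda^2}/8$.

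Halfspaces have VC dimension $p+1$. The $\varepsilon$-net theorem [16] gives a set $Y$ of $O(p\,\varepsilon^{-1}\log\varepsilon^{-1})$ possible values of $y$ that meets every closed halfspace of probability at least $\varepsilon$. No point of $L\cap[-1,1]^p$ can be strictly separated from this set. ∎

From now on we identify a point $x\in\mathbb Z^n$ with $(1,x)\in\mathbb Z^{n+1}$, numbering the new coordinate 0. Affine functions then become linear. In Lemmas 3–5 we assume that $g$ has no zero on $B_m$. A small increase of $a_0$ ensures this and changes no answer.

A *frame* of a finite set is a basis of its linear span, chosen from the set, whose determinant has the largest absolute value. By Cramer's rule, all elements of the set have coordinates in $[-1,1]$ with respect to a frame.

For $U\subseteq B$ let $W(U)=\max_{u\in U}|g(u)|$, with $W(\varnothing)=0$. To *reduce* $U$ is to find a subset $U'$ with $W(U')\le W(U)/3$ and to determine the sign of $g$ at every point of $U\setminus U'$. The algorithm never needs to know $W(U)$.

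**Lemma 3.** *Every nonempty $U\subseteq B$ can be reduced with at most $n^C(1+C\Lambda)^n$ questions.*

PROOF. Put $\lambda=\min\{7n,\max\{7,m/k\}\}$. In the manner of [17, 4], we partition $\{0,\dots,k-1\}$ into intervals $I$. Each gets a number $r_I>0$ such that $\operatorname{diam}I\le r_I$ and all integers within $\lambda r_I$ of $I$ lie in $[-m,k-1+m]$.

If $m\ge7k$, take a single interval and $r_I=k$. In this case $\Lambda\le1$ and $\lambda^{-2}\le n^{-2}+O(\Lambda)$.

If $m<7k$, then $\lambda=7$. Group the integers $0\le x\le(k-1)/2$ by the value $j=\lfloor\log_{9/8}(x+m+1)\rfloor$, and put $r_I=(9/8)^j/8$. The requirements hold because $7r_I<x+m+1$ for $x\in I$. Treat the remaining integers symmetrically. Since now $\Lambda\ge\ln(50/49)$, there are $O(\Lambda)$ intervals.

The products of these intervals partition $B$ into $\beta$ boxes. In both cases
$$\beta\,e^{80(2n+2)/\lambda^2}\le C(1+C\Lambda)^n. \tag{2}$$

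Let $u_1,\dots,u_d$ be a frame of $U$, where $d\le n+1$. Let $S$ be its span and $t_i(v)$ the coordinates of $v\in S$. Identify a linear function $\varphi$ on $S$ with $(\varphi(u_1),\dots,\varphi(u_d))\in\mathbb R^d$. Then $g^*=g/W(U)$ lies in $[-1,1]^d$. Put $\theta=1/(16d)$, and let $K$ be the cube with centre $g^*$ and half-side $\theta/(6d\lambda)$. Thus
$$|\varphi(v)-g^*(v)|\le\theta/2\quad\text{whenever }\varphi\in K\text{ and }\max_i|t_i(v)|\le3\lambda. \tag{3}$$

We maintain an ellipsoid $\mathcal E\supseteq K$, initially the ball of radius $2\sqrt d$ about the origin. Let $h$ be its centre, and let $w(v)=\max_{\varphi\in\mathcal E}(\varphi-h)(v)$. Call a nonzero $v\in S$ a *cut* if $(\varphi-h)(v)\le w(v)/(2d)$ for all $\varphi\in K$. Given a cut, the shallow-cut ellipsoid step [18, Section 3.3] produces a new ellipsoid containing $K$, of volume at most $e^{-1/(20d)}\operatorname{vol}\mathcal E$. Hence only $O(n^2\log n)$ cuts can occur. At each iteration we use the first of the following cases that applies.

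(a) Some $u\in U$ has $|h(u)|>2$. By (3), the one of $\pm u$ on which $h$ is positive is a cut.

(b) Some $u\in U$ has $|h(u)|<\theta$ and $w(u)>1/4$. Ask about $u$, and choose $v=\pm u$ with $g(v)<0$. By (3), $(\varphi-h)(v)\le2\theta\le w(v)/(2d)$ for $\varphi\in K$. So $v$ is a cut.

(c) Otherwise, divide $\{u\in U:|h(u)|\ge\theta\}$ into $O(n^2\beta)$ classes. Each class $X$ lies in one box $I_1\times\dots\times I_n$, and on $X$ the function $h$ has constant sign and varies by at most $\theta/(2\lambda)$. Fix $z\in X$. Embed the lattice $\{y\in S\cap\mathbb Z^{n+1}:y_0=0\}$ in a space of dimension at most $2n+2$ by the functions
$$y_i/r_{I_i}\quad(1\le i\le n),\qquad t_j(y)/2\quad(1\le j\le d),\qquad 2\lambda h(y)/\theta .$$
The set $X-z$ is mapped into the cube $[-1,1]^{n+d+1}$, so Lemma 2 gives a set $Y$ with $X\subseteq\operatorname{conv}(z+Y)$. Every $v\in z+Y$ lies in $B_m$ and satisfies $|t_j(v)|\le3\lambda$ and $|h(v)-h(z)|\le\theta/2$. In particular, $h(v)$ has the sign of $h(z)$, and $|h(v)|\ge\theta/2$. Ask about all these points, for all classes.

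If $g(v)$ and $h(v)$ differ in sign at one of them, then one of $\pm v$ is a cut, by (3). If they never differ, convexity gives the sign of $g$ on every class, and we stop with $U'=\{u\in U:|h(u)|<\theta\}$. Since (b) did not apply, $|g^*|\le\theta+1/4<1/3$ on $U'$.

The number of questions is $O\bigl(n^6\log n\cdot\beta e^{80(2n+2)/\lambda^2}\bigr)$, and (2) completes the proof. ∎

We turn to the cheap step. Fix $0<\delta\le1$ and a sufficiently large absolute constant $C_1$. Put
$$J=\lceil C_1(n+\Lambda)/\delta^2\rceil,\qquad \eta=2^{-J},\qquad N=7nJ,\qquad T=5nN2^J .$$
Then $T\le4^J$, $4n\eta\le1/3$ and $k/(m+1)\le2^J$.

For nonempty $U\subseteq B$, let $|\cdot|_U$ be the norm on $\operatorname{span}U$ with unit ball $\operatorname{conv}(U\cup-U)$. Define
$$\|v\|_U=\max\Bigl\{|v|_U,\ \frac{6nN}{m+1}\|v\|_\infty\Bigr\}.$$
Let $Y_U$ be the set of integer vectors $y\in\operatorname{span}U$ with $\|y\|_U\le\eta$. Each of them satisfies
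$$y_0=0,\qquad |g(y)|\le\eta W(U),\qquad \|y\|_\infty\le\eta k,\qquad T\|y\|_\infty\le m. \tag{4}$$
The first and last relations follow by integrality from $|y_0|<1$ and $T\|y\|_\infty<m+1$.

The *test of $U$* is as follows. Take a frame $u_1,\dots,u_d$ of $U$. For each $y$ in a frame of $Y_U$, ask about all the points $u_i\pm Ty$, which lie in $B_m$ by (4). Call $y$ a *ruler* if the two answers differ for every $i$. This certainly happens when $T|g(y)|>W(U)$. The test *fails* if it finds no ruler. It takes at most $2n(n+1)$ questions.

**Lemma 4.** *If the test of $U$ finds a ruler $y$, then $n\lceil\log 2T\rceil$ further questions reduce $U$ to a set $U'$ with $W(U')\le4n|g(y)|$.*

PROOF. The test has revealed the sign of $g(y)\ne0$. Write $y=\sum t_iu_i$, numbering the frame so that $|t_d|$ is largest. For each $i<d$, binary search finds an integer $s_i\in[-T,T)$ such that $g$ changes sign between $u_i+s_iy$ and $u_i+(s_i+1)y$.

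Define a linear function $h$ on $\operatorname{span}U$ by $h(y)=1$ and $h(u_i)=-s_i$ for $i<d$. The error $\Delta=g/g(y)-h$ satisfies $\Delta(y)=0$ and $|\Delta(u_i)|\le1$ for $i<d$. Hence $|\Delta(u_d)|\le d-1$, and $|\Delta|\le2n$ on $U$.

The sign of $g$ is now known at the points of $U$ where $|h|>2n$. At the other points, $|g|\le4n|g(y)|\le W(U)/3$. ∎

The pigeonhole argument on subset sums in the next proof is modelled on the one in [8].

**Lemma 5.** *Let $U_1\supseteq U_2\supseteq\cdots$ be nonempty subsets of $B$ with $W(U_{j+1})\le W(U_j)/3$. Then the test fails for fewer than $(n+1)N$ of them.*

PROOF. Let $S_j$ be the span of the integer vectors $y\in\operatorname{span}U_j$ with $\|y\|_{U_j}\le\eta/(2n)$. The norms increase with $j$, so the spaces $S_j$ decrease. Their dimension is at most $n$, so they take at most $n+1$ values. If the lemma is false, we may therefore pass to a subsequence and assume that the test fails for $U_1,\dots,U_N$ and that $S_1=\dots=S_N$.

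Choose $v_j\in U_j$ with $|g(v_j)|=W(U_j)$. Then $\|v_j\|_{U_1}\le6nN2^J$, so the $2^N$ subset sums of the $v_j$ lie in a ball of radius $6nN^22^J$ in this norm. By comparison of volumes, a subset of this ball with all distances greater than $\eta/(2n)$ has at most
$$(1+24n^2N^24^J)^{n+1}\le T^{2n+2}\le 2^{4J(n+1)}<2^N$$
points. Hence some $v=\sum\epsilon_iv_i$, with $\epsilon_i\in\{0,\pm1\}$ not all zero, satisfies $\|v\|_{U_1}\le\eta/(2n)$.

Let $j$ be the first index with $\epsilon_j\ne0$. Then
$$v\in S_1=S_j,\qquad |g(v)|\ge W(U_j)/2,\qquad \|v\|_{U_j}\le N .$$
For the last inequality, note that all the $v_i$ involved lie in $U_j$, and that the second term in the definition of the norm does not depend on $U$.

Take a basis of $S_j$ consisting of integer vectors with $\|\cdot\|_{U_j}\le\eta/(2n)$. The point $\eta v/(2N)$ lies in a cell of the lattice generated by this basis. The vertices of the cell have norm at most $\eta/2+\eta/2$, so they belong to $Y_{U_j}$. At one of them, $|g|\ge\eta W(U_j)/(4N)$. Every frame of $Y_{U_j}$ therefore contains a vector $y$ with
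$$|g(y)|\ge\frac{\eta W(U_j)}{4nN}>\frac{W(U_j)}T .$$
This vector is a ruler, a contradiction. ∎

## 2. Main Results

**Theorem 1.** *There are absolute constants $c,C>0$ such that (1) holds for all integers $n\ge2$, $k\ge2$, $m\ge0$ and all $0<\delta\le1$.*

PROOF. *Upper bound.* Start with $U=B$. While $U$ is nonempty, test it. Reduce it by Lemma 4 if a ruler is found, and by Lemma 3 otherwise. At the end the sign of $g$ is known on all of $B$, and suitable coefficients are found by solving linear inequalities.

By Lemma 5, the test fails in $O(n^3(1+\Lambda)/\delta^2)$ rounds. These rounds account for the second term of the upper bound.

Let $y^{(1)},\dots,y^{(s)}$ be the rulers of the other rounds, in order, and suppose $s\ge1$. Put $b=\lfloor2^J/(4n)\rfloor$. Lemma 4 and (4) give $|g(y^{(j+1)})|\le|g(y^{(j)})|/b$. So $g$ takes distinct values at the $b^s$ vectors $\sum t_jy^{(j)}$ with integers $0\le t_j<b$. By (4), their coordinate 0 vanishes, and each other coordinate ranges over an interval of length at most $sb\eta k\le sk/8$. Thus $b^s\le(sk)^n\le2^{sn}k^n$, and
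$$s\le\frac{n\log k}{J-n-\log 8n}.$$
Each of these rounds costs $n\bigl(J+O(n+\log J)\bigr)$ questions. Since $J\ge C_1n/\delta^2$, their total cost is at most $(1+\delta)n^2\log k$ when $C_1$ is large enough.

*Lower bound.* The answers are binary, so $\tau\ge\log|F(n,k)|$. For the other bound we use the following observation. Suppose that $g_1,\dots,g_r$ each define a function on $B$ different from that of $g$. Suppose also that at each point of $B_m$ at most $t$ of them give an answer different from that of $g$. Then an algorithm run on $g$ must ask at least $r/t$ questions.

First take $g=-1$ and
$$g_\sigma(x)=\sum_i\sigma_i(2x_i-k+1)-n(k-1)+1,\qquad\sigma\in\{\pm1\}^n .$$
Each $g_\sigma$ is positive at a corner of $B$. By Hoeffding's inequality, the fraction of them that are positive at a given point of $B_m$ is at most $\exp\bigl(-n(k-1)^2/(2(k-1+2m)^2)\bigr)$. Since $(k-1+2m)/(k-1)\le5\max\{1,(m+1)/k\}$, we obtain
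$$\tau\ge\exp\bigl(n\min\{1,\Lambda\}/50\bigr). \tag{5}$$

Next let $n\ge4$ and $\Lambda\ge2$. We average over congruences, in the spirit of Veselov [19]. Put
$$H=\sum_{j=m+1}^{m+k}\frac1j,\qquad q=1+\lceil\log_kn\rceil,\qquad s=n-q .$$
Then $1\le\Lambda/2\le\ln(1+k/(m+1))\le H\le k$, and hence $H^{s-1}\ge H^{n-3}/n$. We claim that
$$\tau\ge\frac{H^{s-1}}{16\,n\,e^n}. \tag{6}$$
This is trivial for $s<1$, so let $s\ge1$.

For $x\in\mathbb Z^s$ write $\bar x_i=x_i+m+1$ and $\Pi(x)=\prod_{i=1}^s\bar x_i$. On $B(s,k)$ we have $\sum1/\Pi(x)=H^s$, and $\Pi$ varies by a factor of at most $e^{sH}$. So there is $V\ge1$ such that the set $Z$ of $x\in B(s,k)$ with $V/e<\Pi(x)\le V$ has at least $VH^{s-1}/(2es)$ elements. For $x\in Z$ let
$$\operatorname{Cap}(x)=\Bigl\{z\in\mathbb Z^s:\ \bar z_i\ge1\text{ for all }i,\ \ \sum_{i=1}^s\bar z_i/\bar x_i\le s\Bigr\}.$$
The unit cubes $\bar z-[0,1]^s$, $z\in\operatorname{Cap}(x)$, lie in a simplex of volume $s^s\Pi(x)/s!$. Hence $|\operatorname{Cap}(x)|\le e^sV$.

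Choose a prime $D\in[2e^sV,4e^sV]$. Let $A$ be an affine function on $\mathbb Z^s$ whose $s+1$ coefficients are independent and uniform in $\{0,\dots,D-1\}$. The points of a cap satisfy $1\le\bar z_i\le sV<D$, so the values of $A$ at them are uniform and pairwise independent modulo $D$.

Call $x\in Z$ *isolated* if $D$ divides $A(x)$ and divides no other value of $A$ on $\operatorname{Cap}(x)$. This has probability at least $1/D-e^sV/D^2\ge1/(2D)$. Fix $A$ with at least $|Z|/(2D)\ge H^{s-1}/(16ne^n)$ isolated points. For $z\in\mathbb Z^n$ and isolated $x$, put
$$g(z)=A(z_1,\dots,z_s)-D\sum_{j=1}^qk^{j-1}z_{s+j},\qquad g_x(z)=g(z)+\varepsilon\Bigl(s+\varepsilon-\sum_{i=1}^s\bar z_i/\bar x_i\Bigr).$$
For small $\varepsilon>0$, the answers for $g$ and $g_x$ differ exactly at the points $z\in B_m$ with $g(z)=0$ and $(z_1,\dots,z_s)=x$. These sets are pairwise disjoint. Each of them meets $B$, because $A(x)/D$ is an integer in $[0,k^q)$. This proves (6).

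By (6), $\tau\ge(\Lambda/C_0)^{n-3}$ for an absolute constant $C_0\ge1$. Use this when $\Lambda\ge2C_0$, and (5) otherwise. We obtain $\tau\ge(1+c\Lambda)^{n-3}$ for $n\ge4$. For $n\le3$ this bound is trivial. ∎

**Corollary.** (i) *Let $m=\mu(n)k$, where $\mu(n)$ is a positive integer. Then $\tau(n,k,m)$ is bounded by a polynomial in $n$ and $\log k$ if and only if $\mu(n)=\Omega(\sqrt{n/\log n})$.*

(ii) *For fixed $n\ge2$ and $\varepsilon>0$, and for $m\ge\varepsilon k$, we have $\tau(n,k,m)=(1+o(1))\,n^2\log k$ as $k\to\infty$.*

PROOF. In (i), $\Lambda=\Theta(\mu^{-2})$. The upper bound in (1) gives sufficiency, and the lower bound with $k=2$ gives necessity. In (ii), $\Lambda$ is bounded. Take $\delta=(\log k)^{-1/3}$ and apply Lemma 1. ∎

A border can also be cut from the board itself. This leads to a result on the classical problem.

**Theorem 2.** *Fix $n\ge2$, and consider the algorithms that decipher every $f\in F(n,k)$ using questions in $B(n,k)$ only. The least possible average number of questions, for $f$ uniform in $F(n,k)$, is $(1+o(1))\,n^2\log k$ as $k\to\infty$.*

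PROOF. The average is at least $\log|F(n,k)|$, so Lemma 1 gives the lower bound.

Let $k$ be large and $m=\lceil k/\log^{2n+1}k\rceil$. Regard $B$ as the board $B'=\{m,\dots,k-1-m\}^n$ with a border of width $m$. Here $\Lambda=O(\log\log k)$. By Theorem 1 with $\delta=(\log k)^{-1/3}$, we can find $f$ on $B'$ with at most $(1+o(1))n^2\log k$ questions. If this restriction has only one extension in $F(n,k)$, we stop. Otherwise we run the algorithm of [1], which asks $O(\log^nk)$ questions.

Consider the arrangement from Lemma 1. Adding one hyperplane creates as many new regions as the other hyperplanes cut out on it. This number is $O(k^{n(n-1)})$, since they form a central arrangement of fewer than $k^n$ hyperplanes in dimension $n$. As $|B\setminus B'|\le2nmk^{n-1}$,
$$|F(n,k)|-|F(n,k-2m)|=O(mk^{n^2-1}).$$
The number of functions that share their restriction to $B'$ with another function is at most twice this difference. By Lemma 1, they form a fraction $O(\log^{-n-1}k)$ of $F(n,k)$. So the second stage adds $o(1)$ to the average. ∎

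Finally we consider running time. A *$\gamma$-approximation algorithm* receives a basis of a nonzero lattice in $\mathbb Q^p$. It returns a nonzero lattice vector whose Euclidean length is at most $\gamma(p)$ times the least possible. Below, $\mu$ and $\gamma$ are nondecreasing functions with positive integer values, computable in time polynomial in their argument. A related reduction, from shortest vectors to number balancing, appears in [20].

**Theorem 3.** (a) *A polynomial deciphering algorithm with border $\mu(n)k$ yields a polynomial-time approximation algorithm with factor $8\sqrt p\,\mu(2p)$.*

(b) *A polynomial-time $\gamma$-approximation algorithm yields a polynomial deciphering algorithm with border $(n\gamma(n+2))^Ck$, where $C$ is an absolute integer constant.*

Thus polynomial deciphering with border $n^{O(1)}k$ is equivalent to polynomial-time approximation within a factor $p^{O(1)}$. Unconditionally, the LLL algorithm [21] gives polynomial deciphering with border $2^{O(n)}k$.

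PROOF. (a) Let the basis be the columns of a $p\times d$ matrix $A$. After multiplying by an integer of polynomial length, we may assume that $A$ is integral and that $\|At\|_\infty\ge\|t\|_\infty$ for all $t$. Put $n=p+d$ and $L=\{(At,t):t\in\mathbb Z^d\}$.

For $r=1,2,4,\dots$, run the deciphering algorithm on the translated board $\{-r,\dots,r\}^n$ with
$$g(x,t)=\sum_{i=1}^pR^i(x-At)_i .$$
Here $R$ is an integer of polynomial length, so large that the zeros of $g$ on the enlarged board are exactly the points of $L$ on it. All questions have maximum norm at most $4\mu(n)r$.

Suppose that the board contains a nonzero $v\in L$. Then some question must be a nonzero point of $L$. Otherwise $g+\varepsilon\langle v,\cdot\rangle$, for small $\varepsilon>0$, would receive the same answers as $g$ while defining a different value at $v$. We stop at the first such question. This happens before $r$ reaches twice the least maximum norm of a nonzero vector of $L$. The first $p$ coordinates of that question form the required vector.

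(b) The algorithm of Maass and Turán [9] identifies a threshold function on $B_m$ by proposing integer inequalities and receiving counterexamples. This is the $E$-oracle model of [1]. Its running time is polynomial in $n$ and $\log(k+2m)$. Write a proposal as $h>0$. Replacing $h$ by $2h-1$, we have $|h|\ge1$ at integer points. It suffices to prove the following claim.

*Given a rational affine function $h$, one can list in polynomial time points of $B_m$ at which $h>0$ and whose convex hull contains $X=\{x\in B:1\le h(x)\le2\}$.*

Indeed, apply the claim to $\pm h/2^j$ for $1\le 2^j\le\max_B|h|$, and ask about all the listed points. Either one of them is a counterexample, or the proposal is correct on $B$ by convexity.

To prove the claim, write $\gamma=\gamma(n+2)$ and give $\mathbb R^{n+1}$ the Euclidean norm
$$\|v\|^2=v_0^2+k^{-2}\sum_{i=1}^nv_i^2+h(v)^2 .$$
This makes $\mathbb Z^{n+1}$ a lattice in $\mathbb Q^{n+2}$, and the points of $X$ have norm at most $n+1$. Call a number or vector *moderate* if its absolute value or norm is at most $(n\gamma)^{O(1)}$, with an absolute implied constant. A moderate integer vector with $v_0=1$ lies in $B_m$ once $C$ is large enough.

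*Step 1: enclosing $X$.* Choose integer vectors $b_1,b_2,\dots$ as follows. Project $\mathbb Z^{n+1}$ onto the orthogonal complement of those already chosen, and stop if the projection is zero. Otherwise run the approximation algorithm on it and make the output primitive. Stop if this vector is longer than $(n+1)\gamma$. If it is not, lift it and size-reduce the lift against the earlier vectors.

The $b_i$ are moderate and generate the lattice $L$ of all integer vectors in their span. The stopping rule gives $X\subseteq L$.

If the coordinates $b_{i0}$ do not generate $\mathbb Z$, then $X$ is empty. Otherwise Euclid's algorithm gives a moderate $z\in L$ with $z_0=1$; to keep the multipliers moderate, reduce all but one of them modulo a nonzero $b_{i0}$. The moderate vectors $b_i-b_{i0}z$ generate $L_0=\{y\in L:y_0=0\}$. From them we compute a moderate basis $w_1,\dots,w_d$ of $L_0$, where $d\le n$ [22, Lemma 7.1].

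Rounding the coordinates in this basis moves any vector of $\operatorname{span}L_0$ into $L_0$ by a moderate distance. Round an orthogonal rational basis of $\operatorname{span}L_0$ whose vectors are sufficiently long but moderate. The resulting vectors, their negatives and $0$ form a set $\Phi\subseteq L_0$ of moderate vectors with $X\subseteq z+\operatorname{conv}\Phi$.

*Step 2: using a fine vector.* Call $y\in L_0$ *fine* if $0<|h(y)|\le1$ and both $y$ and $1/h(y)$ are moderate. Suppose that a fine vector is known. For each $v\in\Phi$, list two points of $z+v+\mathbb Zy$, one with $0<h\le1$ and one with $2\le h<3$.

A point $x\in X$ is a convex combination of the points $z+v$. The same combinations of the lower and of the upper listed points lie on the line $x+\mathbb Ry$, and $x$ lies between them. So the claim holds as soon as a fine vector is found.

*Step 3: searching for a fine vector.* We find either a fine vector or a pair $(y,u)$ of the following kind. The vector $y\in L_0$ is moderate, and $u$ is a linear function that is integral on $L_0$. Either $h(y)>1$, or $y=0$ and $u=0$. Finally, $\Delta=h-h(y)u$ satisfies
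$$|\Delta(w_i)|\le\frac1{8n}\qquad(1\le i\le d). \tag{7}$$

If all $|h(w_i)|\le1/(8n)$, take $y=0$ and $u=0$. Otherwise we may assume that $\alpha=h(w_1)=\max|h(w_i)|$. If $\alpha\le1$, then $w_1$ is fine.

So let $\alpha>1$, and put $r=\lceil\alpha\rceil$ and $\varepsilon=1/(32n^2r)$. Continued fractions give reduced fractions $p_i/q_i\in[-1,1]$ with $1\le q_i\le r$, $p_1=q_1=1$ and $|h(q_iw_i-p_iw_1)|\le1$. If one of these values exceeds $\varepsilon$, we have a fine vector. Otherwise $|h(w_i)-\alpha p_i/q_i|\le\varepsilon/q_i$ for all $i$.

Let $l$ be the largest index with $q=\operatorname{lcm}(q_1,\dots,q_l)\le2r^2$. The first $l$ fractions generate $q^{-1}\mathbb Z$. So we can compute integers $c_i$ with $\sum_{i\le l}c_ip_i/q_i=1/q$ and $0\le c_i<q_i$ for $i\ge2$. The vector $y=\sum c_iw_i$ is moderate and satisfies $|h(y)-\alpha/q|\le n\varepsilon$. In particular, $h(y)\ge1/(8r)$.

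If $h(y)\le1$, then $y$ is fine. Otherwise $q<2r$, which forces $l=d$. Put $u(w_i)=qp_i/q_i$. Then $|\Delta(w_i)|\le\varepsilon+2rn\varepsilon$, and (7) holds.

*Step 4: using the pair.* Observe that $h(v-u(v)y)=\Delta(v)$ and $|u(v)|\le|h(v)|+|\Delta(v)|$. Suppose that $|\Delta(v)|>1/4$ for some $v\in\Phi$. Round $v/(4\Delta(v))$ to $v'\in L_0$. By (7), $1/8\le\Delta(v')\le3/8$, so $v'-u(v')y$ is fine.

Otherwise $|\Delta|\le1/4$ on $\operatorname{conv}\Phi$. There are at most two points $z'\in z+\mathbb Zy$ with $3/4\le h(z')\le9/4$. For each of them, list the points $z'+v-u(v)y$, $v\in\Phi$. They are moderate and have $h\ge1/2$. Given $x\in X$, the point $z'=z+u(x-z)y$ is among those considered, because $h(z')=h(x)-\Delta(x-z)$. Writing $x-z$ as a convex combination of $\Phi$ expresses $x$ as the same combination of the points listed for $z'$. ∎
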